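# Attention Feedback and the Identification of Preferences from Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consumers who inspect a list in order and whose decision to continue responds to how they rank what they have seen. The analyst varies the content and order of the list exogenously and observes one choice per consumer. When attention is independent of preferences, such data cannot identify an unrestricted distribution over rankings of four or more alternatives. We show that feedback can remove this obstruction. Suppose feedback depends on the inspected set, the latest alternative, and the current favorite. Then the entire preference distribution and the unknown stopping rule are point identified, given at least five alternatives, a nonsingularity condition on the feedback, and a support condition on the top two ranks. If continuation depends arbitrarily on the inspected sequence, its ranking, and the list length, the distribution of rankings of $k\ge3$ alternatives is generically identified in any universe with at least $6(k-2)!+k$ elements. This threshold is sharp up to a factor of six. Finally, we obtain the minimax estimation rate in a two-parameter stopping model as a function of the strength of the feedback.

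## 1 Introduction

This paper asks whether the distribution of preferences in a population can be recovered from the choices of inattentive consumers. Each consumer reads a list from the top, stops at some point, and selects the best alternative she has seen. We allow for *attention feedback*: whether she keeps reading may depend on how she ranks the alternatives already inspected. A disappointing search result may make her quit, and so may a convincing one. The analyst sees the list and the final choice, but not the stopping point.

Two obstacles stand in the way. The first is that choices confound attention with preferences. Cattaneo, Cheung, Ma, and Masatlioglu (2026, henceforth CCMM) address it with their list-based model of attention overload, H-LAO. Assuming that stopping is independent of preferences, and using an outside option and a path-independence condition, they recover the choice probabilities that would prevail under full attention. When they drop independence, they obtain bounds. Ishii, Kovach, and Ülkü (2021) use variation in list order to recover a random search depth and the choice rule applied afterward. Models that allow general dependence between attention and preferences typically deliver partial identification (Barseghyan, Coughlin, Molinari, and Teitelbaum, 2021; Kashaev and Aguiar, 2022; Wei, 2024).

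The second obstacle is that even full-attention choices do not determine the distribution over rankings (Falmagne, 1978; Fishburn, 1998; Turansick, 2022). CCMM show in their Supplemental Appendix that, under independence, no amount of list variation repairs this. The usual remedies restrict the admissible preferences (Apesteguia, Ballester, and Lu, 2017; Chambers and Turansick, 2025) or observe several choices by the same person (Dardanoni, Manzini, Mariotti, Petri, and Tyson, 2023). We show that dependence between attention and preferences, when it arises sequentially, can overcome both obstacles at once.

Our first contribution is a global identification theorem. We add to H-LAO an unknown continuation probability that depends on the inspected set, the latest alternative, and the current favorite. Suppose there are at least five alternatives, every ordered pair is someone's top two, and the matrices describing the feedback have nonzero principal minors. Then choices from lists identify all $n!$ ranking probabilities together with the stopping rule. The same holds among separable rules when preferences affect continuation only through a factor that differs across favorites. Conversely, a full-support distribution is unidentified if feedback is absent at even one inspected set of intermediate size.

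Our second contribution removes the structure on the stopping rule. We assume only that continuation probabilities are positive and depend on the inspected sequence, its ranking, and the length of the list. For $3\le k\le n$, the distribution of rankings of $k$ alternatives is generically identified if $n\ge 6(k-2)!+k$, and generically unidentified if $n<(k-2)!+k$. If stopping is known to ignore the names of alternatives, the whole distribution is generically identified for every $n$.

Our third contribution is econometric. In a two-parameter model of discouragement that satisfies attention overload, with feedback of strength at least $\varepsilon$, the minimax error in estimating the distribution of rankings of $k\ge 4$ alternatives from $N$ consumers is of order $\min\{1,N^{-1/2}\varepsilon^{1-\lfloor k/2\rfloor}\}$.

These results need more variation than H-LAO, because the order of the list must vary as well as its content. They also exclude stopping that depends on preferences over unseen alternatives, as it generally would under a private reservation utility. This exclusion is a missing-at-random condition in the sense of Rubin (1976), although here the analyst does not observe which alternatives were missed. In related work, Wang (2026) studies observed menus assigned according to preferences and recovers counterfactual choice probabilities from several markets. Kops, Manzini, Mariotti, and Pasichnichenko (2026) identify type distributions from knowledge of which types can choose which alternatives.

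Section 2 presents the feedback model and the main theorem. Section 3 treats unrestricted sequential attention, and Section 4 treats estimation. All proofs are in the Appendix.

## 2 Choice under Attention Feedback

Let $X$ be a universe of $n$ alternatives. A *word* is a sequence of distinct alternatives. We write $[w]$ for the set of letters of $w$, and $w\setminus x$ for $w$ with $x$ deleted. A word can be read as a list or as a ranking, best first.

Preferences are drawn from a distribution $\tau$ over rankings of $X$, which is the same for every list. For any word $w$, let $\tau(w)$ be the probability that $[w]$ is ranked as $w$, and let $\tau_k$ collect these probabilities over words of length $k$. Thus $\tau_2$ gives the pairwise preference shares and $\tau_n=\tau$.

Given a list $L=a_1\cdots a_\ell$ and a ranking, let $T_j=\{a_1,\dots,a_j\}$. We call the best element $b_j$ of $T_j$ the *favorite* at step $j$. The consumer reaches position $j$ with probability

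$$
\phi_j=\prod_{i\le j}q(a_i\cdots a_\ell)\ \prod_{i<j}\alpha_{T_i}(a_i,b_i). \tag{1}
$$

The function $q$ describes the effect of the remaining list. The *feedback rule* $\alpha$ assigns a number $\alpha_T(a,b)$ to each inspected set $T\subsetneq X$, latest alternative $a\in T$, and favorite $b\in T$. Both are unknown and take values in $(0,1]$.

**Definition 1 (Feedback Representation).** The triple $(q,\alpha,\tau)$ *represents* a choice rule $\pi$ if, for every list $L$ and every $b\in[L]$,

$$
\pi(b|L)=\mathbb E_\tau\sum_{j=1}^{\ell}(\phi_j-\phi_{j+1})\mathbf 1\{b_j=b\},\qquad \phi_{\ell+1}=0, \tag{2}
$$

and an outside option $o^*$ receives the remaining probability $1-q(L)$.

Setting $\alpha\equiv1$ gives the choice probabilities of H-LAO, and the first product in (1) is then CCMM's Sequential Path Independence. Setting $q\equiv1$ dispenses with the outside option.

**Example 1 (Discouragement).** Let $\alpha_T(a,b)=\beta_T$ if $a=b$, and $\alpha_T(a,b)=\gamma_T$ otherwise. Continuation depends on whether the latest alternative was an improvement. Suppose $q\equiv1$ and these probabilities are constants $\beta>\gamma$. Deleting an alternative removes a factor from (1) and can only turn disappointments into improvements. Each remaining alternative is therefore reached with weakly higher probability, so attention overload holds for every preference type. ▲

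**Example 2 (Favorite-Dependent Stopping).** Let $\alpha_T(a,b)=\kappa_T(a)s(b)$ with positive factors. The first factor captures fatigue. The second allows some products to end the search more often than others once they become the favorite. ▲

### 2.1 Identification

The following calculation shows why feedback is informative.

**Example 1 (continued).** Consider one population split equally between the rankings $abcd$ and $badc$, and another split equally between $abdc$ and $bacd$. This is Fishburn's example: the two have the same full-attention choice probabilities on every menu. Now present the list $cdba$. A consumer chooses $a$ only if she prefers it to $b$, and her chance of reaching it depends on whether $d$ improved on $c$. Thus $\pi(a|cdba)$ equals $\beta^2\gamma/2$ in the first population and $\beta^3/2$ in the second. A single choice carries information about two separate comparisons. ▲

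It remains to show that such traces determine every ranking probability when the feedback rule is itself unknown. We use two conditions.

**Assumption 1 (Top-Two Support).** For all distinct $a,b\in X$, rankings that begin with $ab$ have positive probability under $\tau$.

**Definition 2 (Responsive and Separable Feedback).** The rule $\alpha$ is *responsive* if, whenever $|T|\le n-2$, all principal minors of the matrix $(\alpha_T(a,b))_{a,b\in T}$ are nonzero. It is *separable* if every matrix $\alpha_T$ has rank one.

Assumption 1 can hold with only $n(n-1)$ preference types. Responsiveness holds for almost every feedback rule. In Example 1, a principal minor of order $m$ equals $(\beta_T-\gamma_T)^{m-1}(\beta_T+(m-1)\gamma_T)$, so any nonzero reaction to improvements suffices. Example 2 is separable.

**Theorem 1 (Identification).** *Let $n\ge5$, let $(q,\alpha,\tau)$ represent $\pi$, and suppose $\tau$ satisfies Assumption 1.*

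*(i) If $\alpha$ is responsive, then $(q,\alpha,\tau)$ is the only feedback representation of $\pi$.*

*(ii) If $\alpha$ is as in Example 2 with $s$ injective, then $(q,\alpha,\tau)$ is the only representation of $\pi$ with a separable feedback rule.*

*In both cases, lists of length at most $k$ suffice to identify $\tau_k$ and all $\alpha_T$ with $|T|<k$.*

Competing representations need not satisfy Assumption 1 or responsiveness. The identified objects include attention frequencies, full-attention choice probabilities, and joint events that the latter leave open. An example is the share of consumers who would gain both from replacing $b$ by $a$ and from replacing $d$ by $c$.

The proof proceeds by induction on list length. Appending $a$ to a list lowers the demand for $b$ only among consumers who rank $a$ first and $b$ second. Reordering the earlier alternatives reweights these consumers according to how they rank the rest, and we show that this reweighting is invertible. Their ranking distribution is then known up to one unknown continuation probability. Finally, errors in these probabilities would have to cancel in every lower-order marginal, which requires a sign pattern that is impossible with five alternatives.

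### 2.2 Necessity of Feedback

Feedback is needed at every intermediate stage of the search.

**Proposition 1 (Non-Identification).** *Let $\tau$ have full support. Suppose that, for some $T$ with $2\le|T|\le n-2$, the value $\alpha_T(a,b)$ does not depend on $b$. Then there is $\tau'\ne\tau$ such that $(q,\alpha,\tau')$ and $(q,\alpha,\tau)$ represent the same choice rule.*

Combined with Theorem 1, this gives exact conditions in both examples.

**Corollary 1 (Characterization of Identification).** *Let $n\ge5$ and let $\tau$ have full support. In Example 1, $\tau$ is identified if and only if $\beta_T\ne\gamma_T$ whenever $2\le|T|\le n-2$. In Example 2, $\tau$ is identified among separable representations if and only if $s$ is injective.*

## 3 Unrestricted Sequential Attention

The feedback model summarizes the search history by $(T,a,b)$. This section lets consumers respond to the whole history. There is no outside option, and the first alternative is always inspected.

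**Definition 3 (Sequential Representation).** A consumer who has inspected the initial segment $L$ of a list of length $\ell>|L|$, and who ranks $[L]$ as $\omega$, continues with probability $\alpha(L,\omega,\ell)\in(0,1]$. The pair $(\alpha,\tau)$ is a *sequential representation* of $\pi$ if (2) holds with the resulting reach probabilities.

This class contains the feedback model with $q\equiv1$. It allows long lists to deter search. Subject to positive reach, it also allows persistent differences in capacity or patience that are independent of preferences, since averaging over these differences yields another sequential rule.

A property is *generic* if it holds outside the zero set of a polynomial that does not vanish identically on the parameter space. Genericity below concerns the true parameters only.

**Theorem 2 (Identification Threshold).** *Let $3\le k\le n$. The following statements hold for generic $(\alpha,\tau)$.*

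*(i) If $n\ge6(k-2)!+k$, then choices from lists of length at most $k$ identify $\tau_k$ and $\alpha(\cdot,\cdot,\ell)$ for all $\ell\le k$, among all sequential representations.*

*(ii) If $n<(k-2)!+k$, then $\tau_k$ is not identified among sequential representations, even from choices on all lists.*

For instance, rankings of triples are generically identified with 9 alternatives, quadruples with 16, and quintuples with 41. The largest identified $k$ is asymptotic to $\log n/\log\log n$. Unseen alternatives act as excluded variables: changing the next item changes whether it would be chosen, but not whether it is reached.

A symmetry restriction can replace the large universe. Call a sequential rule *neutral* if it is unchanged when the alternatives in $L$ and $\omega$ are relabeled in the same way. Randomized versions of the heuristics studied by Seale and Rapoport (1997), such as stopping after a given number of improvements, are neutral.

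**Proposition 2 (Neutral Attention).** *Let $n\ge2$. For a generic pair $(\alpha,\tau)$ with $\alpha$ neutral, the probabilities of choosing the last alternative of each list identify $\tau$ among neutral sequential representations.*

## 4 Econometric Analysis

Identification holds under arbitrarily weak responsive feedback and fails without feedback, so precision must deteriorate as feedback vanishes. We determine the rate in the discouragement model.

For $\varepsilon\in(0,1/2]$, let $\Theta_\varepsilon$ consist of the models in Example 1 with $q\equiv1$, arbitrary $\tau$, and unknown constants satisfying $\gamma\ge1/2$ and $\gamma+\varepsilon\le\beta\le1$. A *design* assigns one list to each of $N$ independent consumers, possibly using the choices of earlier consumers. Let $\tau_S$ denote the distribution of the ranking of a set $S$.

**Theorem 3 (Minimax Rate).** *Let $S\subseteq X$ have $k\ge4$ elements. Up to positive constants that depend only on $n$,*

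$$
\inf_{\text{design},\ \widehat\tau_S}\ \sup_{\Theta_\varepsilon}\ \mathbb E\|\widehat\tau_S-\tau_S\|_1\ \asymp\ \min\left\{1,\ \frac{1}{\sqrt N\,\varepsilon^{\lfloor k/2\rfloor-1}}\right\}.
$$

*The rate is attained by a minimum-distance estimator that spreads consumers evenly over the lists formed from $S$. The lower bound holds even if $\beta$ and $\gamma$ are known.*

For fixed feedback the rate is parametric. As feedback weakens, every two additional alternatives multiply the required sample size by a factor of order $\varepsilon^{-2}$. Adaptive experimentation does not improve this order.

## 5 Conclusion

Dependence between attention and preferences is usually treated as a threat to identification. When it arises from sequential search and lists vary exogenously, it can reveal more than full attention would. Under the conditions of Theorem 1, one choice per consumer identifies the stopping rule and the entire preference distribution. With unrestricted sequential stopping, the size of the universe determines how much of that distribution is generically recoverable. Whether similar results hold when stopping also depends on private reservation utilities remains open.

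## Appendix: Proofs

The notation $\tau(w)$ extends linearly to signed measures. In the feedback model, for $w=a_1\cdots a_m$, define

$$F_w=\prod_{j\le m}\alpha_{T_j}(a_j,b_j),\qquad F_\emptyset=1.$$

This is a function of the ranking of $[w]$. For $U\subseteq X$, let $M_U$ be the square matrix $(F_w(\omega))$, where $w$ and $\omega$ range over the orderings of $U$.

### A.1 Auxiliary Lemmas

The first lemma reduces to the invertibility of a move-to-front operator with Markov-dependent requests. Phatarfod, Pryde, and Dyte (1997) found the spectrum of that Markov chain in terms of principal submatrices. We give a direct proof of what we need.

**Lemma 1.** *If $\alpha$ is responsive and $|U|\le n-2$, then $M_U$ is nonsingular.*

*Proof.* We use induction on $|U|$, the empty set being trivial. Suppose $M_U\nu=0$. Since $F_{wa}(\omega)=F_w(\omega\setminus a)\,\alpha_U(a,\omega_1)$, nonsingularity of $M_{U\setminus a}$ gives

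$$
\sum_{\omega:\ \omega\setminus a=\eta'}\alpha_U(a,\omega_1)\nu(\omega)=0 \tag{3}
$$

for every $a\in U$ and every ranking $\eta'$ of $U\setminus a$.

For $c\in C\subseteq U$ and a ranking $\eta$ of $U\setminus C$, let $v_{C,\eta}(c)$ be the sum of $\nu(\omega)$ over those $\omega$ that begin with $c$ and restrict to $\eta$. Take $a\in C$ and sum (3) over the $\eta'$ that restrict to $\eta$. Writing $y$ for the first letter of $\eta$, we get

$$
\sum_{c\in C}\alpha_U(a,c)\,v_{C,\eta}(c)+\alpha_U(a,y)\,v_{C\cup y,\,\eta\setminus y}(y)=0 ,
$$

where the last term is absent if $C=U$. The principal submatrix indexed by $C$ is nonsingular, so downward induction on $|C|$ yields $v_{C,\eta}=0$. Taking $C=\{c\}$ gives $\nu(c\eta)=0$. ∎

The second lemma evaluates a determinant by the standard method of identifying its factors (see Krattenthaler, 1999).

**Lemma 2.** *In Example 2 with $s$ injective, for every $U\subsetneq X$ the functions $F_w$ with $[w]\subseteq U$ span all functions of the ranking of $U$.*

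*Proof.* The factors $\kappa$ only rescale $F_w$, so we omit them. The case $U=\emptyset$ is trivial. Fix $z\in U$ and let $\mathcal W$ be the set of words in $U\setminus z$, including the empty word. For $w,u\in\mathcal W$, put

$$
G(w,u)=\prod_{j=1}^{|w|}s\big(\text{the first letter of }uz\text{ that lies in }\{z,w_1,\dots,w_j\}\big).
$$

If $u$ is the part of $\omega$ above $z$, then $F_{zw}(\omega)=s(z)G(w,u)$. Hence, if $G$ is nonsingular, the span contains every function of $u$, and in particular the indicator of each ranking that ends in $z$. Since $z$ is arbitrary, it suffices to prove the polynomial identity

$$
\det G=c\prod_{u\in\mathcal W}\ \prod_{xy\text{ consecutive in }uz}\big(s(x)-s(y)\big),\qquad c\ne0. \tag{4}
$$

Both sides are homogeneous of degree $\sum_{u}|u|$. We show that each factor divides $\det G$ with the stated multiplicity and that $\det G\not\equiv0$.

*Factors involving $z$.* If $u$ ends in $a$, the columns $u$ and $u\setminus a$ coincide when $s(a)=s(z)$. These pairs of columns are disjoint, so each such $u$ contributes a factor $s(a)-s(z)$.

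*Other factors.* Fix distinct $a,b\ne z$, and let $m$ be the number of words in $\mathcal W$ in which $b$ immediately follows $a$. Write $s(a)=s_0+t$ and $s(b)=s_0-t$, holding all variables except $t$ fixed. We must show that $t^{2m}$ divides $\det G$.

Let $J$ be the involution of $\mathbb R^{\mathcal W}$ that exchanges the letters $a$ and $b$. Then $G(-t)=JG(t)J$. In a basis adapted to the $+1$ and $-1$ eigenspaces of $J$,

$$
\det G=\det\begin{pmatrix}P_{11}&tP_{12}\\ tP_{21}&P_{22}\end{pmatrix}
=\det\begin{pmatrix}P_{11}&P_{12}\\ t^2P_{21}&P_{22}\end{pmatrix},
$$

where each block $P_{ij}$ is a polynomial in $t^2$. For each of the $m$ words $u$ above, the columns $u$ and $Ju$ coincide at $t=0$. Thus $P_{22}$ has corank at least $m$ at $t=0$, and so does the last matrix in the display. Its determinant is therefore divisible by $(t^2)^m$.

*Nonvanishing.* We use induction on $|U|$, with $G=(1)$ when $|U|=1$. Set $s(z)=0$ and take the other values distinct and nonzero. Then $G(aw,u)=0$ if $a\notin[u]$, and

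$$G(aw,u'au'')=s(a)\,G^a(w,u'),$$

where $G^a$ is the corresponding matrix for the set $U\setminus z$ with $a$ in the role of $z$. By induction, $G^a$ is nonsingular. So if $G\nu=0$, then $\nu$ sums to zero over the words with any given nonempty prefix $u'a$. The row of the empty word gives the same conclusion for the empty prefix. Downward induction on length now gives $\nu=0$. ∎

The last lemma uses iterated commutators, a standard construction in the algebra of words (Reutenauer, 1993). Define formal combinations of words by $\langle x\rangle=x$ and $\langle ux\rangle=\langle u\rangle x-x\langle u\rangle$.

**Lemma 3.** *(a) If $|v|\ge2$, deleting any one letter from all words in $\langle v\rangle$ gives zero.*

*(b) Let $\mathcal V$ be a family of words of length at least two in which words with the same set of letters have the same first letter. A signed measure $\tau$ can assign arbitrary values to $\tau(v)$, $v\in\mathcal V$.*

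*Proof.* Let $v=ux$. Deleting $x$ gives $\langle u\rangle-\langle u\rangle$. Deleting a letter of $u$ gives $x-x$ if $|u|=1$, and zero by induction otherwise. This proves (a).

For (b), let $\nu_v$ be the signed measure obtained by following $\langle v\rangle$ with a fixed ranking of $X\setminus[v]$. By (a), $\nu_v(w)=0$ unless $[w]\supseteq[v]$. The only word in $\langle v\rangle$ that begins with $v_1$ is $v$, and its coefficient is one. Hence the matrix $(\nu_v(w))_{v,w\in\mathcal V}$ is unitriangular when words are ordered by length. ∎

### A.2 Proof of Theorem 1

Let $(q',\alpha',\tau')$ be another representation, with $\alpha'$ separable in case (ii). We write $\tau_S(u\cdots)$ for the probability that the ranking of $S$ begins with $u$.

**Step 1: Removing $q$.** This step adapts the recursion of CCMM. Outside-option probabilities give $q'=q$. Set $b_0=o^*$. Summation by parts in (2) yields

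$$
\pi(b|L)=\sum_{j=1}^{\ell}\Big(\prod_{i\le j}q(a_i\cdots a_\ell)\Big)\,e(b|a_1\cdots a_j),
$$

where

$$
e(b|a_1\cdots a_j)=\mathbb E_\tau\Big[F_{a_1\cdots a_{j-1}}\big(\mathbf 1\{b_j=b\}-\mathbf 1\{b_{j-1}=b\}\big)\Big].
$$

Since $q>0$, induction on length identifies $e$. For $b\in[L]$ and $a\notin[L]$, the two representations therefore agree on

$$
D(L,a,b)=-e(b|La)=\mathbb E_\tau\big[F_L\,\mathbf 1\{\text{the ranking of }[La]\text{ begins with }ab\}\big]. \tag{5}
$$

We prove by induction on $k$ that $\tau'_k=\tau_k$ and that $\alpha'_T=\alpha_T$ for $|T|<k$. The case $k=1$ is trivial. Let $k\ge2$ and assume the claim for $k-1$. Only lists of length at most $k$ will be used.

**Step 2: Identification up to scale.** Fix $T$ with $|T|=k-1$, together with $b\in T$ and $a\notin T$. Put $U=T\setminus b$, $S=T\cup a$, and $\lambda_T(c,b)=\alpha_T(c,b)/\alpha_T'(c,b)$.

Let $L=wbv$ be an ordering of $T$ with last letter $c$. On the event in (5), $b$ is the favorite from its own position onward. So $F_L$ equals $F_w\,\alpha_T(c,b)$ times a positive constant. By induction, this constant and $F_w$ are common to the two representations. Hence

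$$
\sum_\omega F_w(\omega)\,\tau'(ab\omega)=\lambda_T(c,b)\sum_\omega F_w(\omega)\,\tau(ab\omega), \tag{6}
$$

where $\omega$ ranges over rankings of $U$. Taking $w$ empty gives

$$
\tau'_S(ab\cdots)=\lambda_T(c,b)\,\tau_S(ab\cdots)\qquad\text{for all }c\in U. \tag{7}
$$

By Assumption 1, $\tau_S(ab\cdots)>0$. We claim that $\lambda_T(c,b)$ has the same value $\lambda_T(b)$ for all $c\in T$, and that

$$
\tau'(ab\omega)=\lambda_T(b)\,\tau(ab\omega)\qquad\text{for all }\omega. \tag{8}
$$

In case (i), take $v$ empty in (6). Lemma 1 gives (8) with the factor $\lambda_T(b,b)$. Summing over $\omega$ and comparing with (7) shows that all the factors coincide.

In case (ii), the factors coincide trivially if $|T|=1$. If $|T|=2$, they coincide by (6), because there is only one $\omega$. If $|T|\ge3$, separability gives $\lambda_T(c,b)=\lambda^1(c)\lambda^2(b)$. For any $c,c'\in T$, applying (7) with a third element in the role of $b$ gives $\lambda^1(c)=\lambda^1(c')$. Thus (6) holds with a common factor for every word $w$ in $U$, and Lemma 2 gives (8).

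**Step 3: Determining the scale.** Let $\delta=\tau'-\tau$ and $h(T,b)=\lambda_T(b)-1$. By induction, $\delta$ vanishes on every event that involves at most $k-1$ alternatives.

For a $k$-set $S$, the event that $b$ is best in $S\setminus a$ splits into the events that the ranking of $S$ begins with $b$ or with $ab$. By (8),

$$
h(S\setminus a,b)\,\tau_S(ab\cdots)=-\delta_S(b\cdots).
$$

The sign of $h(S\setminus a,b)$ therefore does not depend on $a$. Any two $(k-1)$-sets containing $b$ are connected by exchanging one element other than $b$ at a time. So the sign of $h(T,b)$ is a number $\sigma(b)\in\{-1,0,1\}$ that depends only on $b$.

If $k=2$, then $\delta(ab)+\delta(ba)=0$ gives $\sigma(a)=-\sigma(b)$ for all distinct $a,b$. With three or more alternatives, this forces $\sigma\equiv0$.

If $k\ge3$, take any distinct $x,y,z$ and a $k$-set $S$ containing them. The ranking of $S\setminus x$ begins with $yz$ exactly when the ranking of $S$ begins with $xyz$, $yxz$, or $yz$. Consequently,

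$$
h(S\setminus x,y)\,\tau_S(xyz\cdots)+h(S\setminus y,x)\,\tau_S(yxz\cdots)+h(S\setminus y,z)\,\tau_S(yz\cdots)=0. \tag{9}
$$

The last probability is positive. If $\sigma(z)\ne0$, then (9) requires one of any two other alternatives to have sign $-\sigma(z)$. At least $n-2\ge3$ alternatives thus have that sign. Applying (9) to three of them is a contradiction.

Hence $h\equiv0$. This gives $\tau'_k=\tau_k$ and $\alpha'_T=\alpha_T$ for $|T|=k-1$, completing the induction. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

Let $u$ and $v$ be orderings of $X\setminus T$ and $T$, and let $\nu=\langle u\rangle\langle v\rangle$. This nonzero signed measure has total mass zero and is supported on rankings that place $X\setminus T$ above $T$. By (2), it suffices to show that $\nu$ annihilates $\phi_j\mathbf 1\{b_j=b\}$ and $\phi_{j+1}\mathbf 1\{b_j=b\}$ for every list and every $j$. Both are functions of $b_1,\dots,b_j$.

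If $T_j\subseteq T$, these functions do not depend on the ranking of $X\setminus T$, and the coefficients of $\langle u\rangle$ sum to zero.

Otherwise, let $i<j$ be the largest index with $T_i\subseteq T$, where $T_0=\emptyset$. On the support of $\nu$, all favorites after step $i$ lie outside $T$. The functions therefore depend on the ranking of $T$ only through the first $i$ feedback factors. If $T_i\ne T$, these factors involve a proper subset of $T$. If $T_i=T$, the $i$th factor is constant by hypothesis, and the others involve a proper subset. In either case Lemma 3(a) applies.

Thus $\tau'=\tau+t\nu$ proves Proposition 1 for small $t\ne0$. Corollary 1 follows from this and Theorem 1. In Example 2, take $T=\{a,b\}$ when $s(a)=s(b)$. ∎

### A.4 Proof of Theorem 2

Let $r(L,\omega,\ell)$ be the probability of continuing past the whole segment $L$. It is a product of continuation probabilities, which can be recovered from it as successive ratios. For $b\in[L]$ and $a\notin[L]$, put

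$$
D_\ell(L,a,b)=\sum_\xi r(L,b\xi,\ell)\,\tau(ab\xi),
$$

where $\xi$ ranges over rankings of $[L]\setminus b$. This is the probability that $a$ is reached and displaces $b$ as the favorite. An alternative is chosen when it becomes the favorite and is never displaced. Writing $L_j=a_1\cdots a_j$, we have

$$
\pi(a_j|L_\ell)=\sum_{b\in T_{j-1}}D_\ell(L_{j-1},a_j,b)-\sum_{i>j}D_\ell(L_{i-1},a_i,a_j), \tag{10}
$$

with the first sum replaced by one when $j=1$.

For $b\in T$, let $V_{T,b}$ be the matrix $(\tau(ab\xi))$ whose rows are indexed by rankings $\xi$ of $T\setminus b$ and whose columns are indexed by $a\notin T$. By Lemma 3(b), a signed measure can make any one such matrix arbitrary.

Each rank condition on $\tau$ below asks that some minor, homogeneous in $\tau$, be nonzero. It is therefore generic once it holds for a single signed measure. Only finitely many conditions are used.

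**Part (i).** Let $(\alpha',\tau')$ generate the same choices on lists of length at most $k$. For binary lists, $\pi(a|ba)=r(b,b,2)\tau(ab)$. Hence $\tau'(ab)=(1+h(b))\tau(ab)$ for some function $h$, and $h(b)\tau(ab)+h(a)\tau(ba)=0$. Under full support, the sign argument for $k=2$ in Section A.2 gives $h\equiv0$.

The bound on $n$ increases with $k$, so we may assume inductively that $\tau'_{k-1}=\tau_{k-1}$. Put $d=(k-2)!$ and $\delta=\tau'-\tau$.

*Step 1: Identification up to linear maps.* Fix $T$ with $|T|=k-1$ and abbreviate $V_{T,b}$ to $V_b$. Let $R_b=(r(L,b\xi,k))$, with rows indexed by orderings $L$ of $T$. Place the $R_b$ side by side to form a square matrix $R$, and stack the $V_b$ to form $V$. Each entry of $R$ has its own free final factor, so $R$ is generically nonsingular.

By (10), $\pi(a|La)=(RV)(L,a)$, and $\pi(b|La)+(R_bV_b)(L,a)$ does not depend on $a$. Therefore

$$R'V'=RV,\qquad R'_bV'_b=R_bV_b+u_b\mathbf 1^\top$$

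for some vectors $u_b$. Since $V_b$ has at least $d+1$ columns, its rows and $\mathbf 1^\top$ are generically independent. Choose $W_b$ with $V_bW_b=I$ and $\mathbf 1^\top W_b=0$. Then $R_b=R'_bG_b$, where $G_b=V'_bW_b$.

Let $G$ be the block-diagonal matrix with blocks $G_b$. We have $R=R'G$, so $R'$ is nonsingular and $V'=GV$. Put $H=G-I$. Doing this for every $T$ gives

$$
\delta(aw)=\sum_vH(w,v)\,\tau(av)\qquad(|w|=k-1,\ a\notin[w]), \tag{11}
$$

where $v$ ranges over rankings of $[w]$ with the same first letter as $w$. The coefficients do not depend on $a$.

*Step 2: Consistency of marginals.* Fix a $(k-2)$-set $U$ and a ranking $\eta$ of $U$. For distinct $x,y\notin U$,

$$0=\delta(y\eta)=\delta(xy\eta)+\sum_{w:\,w\setminus x=\eta}\delta(yw),$$

where $w$ ranges over rankings of $U\cup x$. Define

$$p_y(\xi)=H(y\eta,y\xi),\qquad g_x(v)=\sum_{w:\,w\setminus x=\eta}H(w,v).$$

The function $g_x$ is supported on the $2d$ rankings of $U\cup x$ that begin with $x$ or $\eta_1$, which we call admissible. By (11),

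$$
\sum_\xi p_y(\xi)\Big[\tau(y\xi)-\sum_{v:\,v\setminus x=\xi}\tau(yv)\Big]+\sum_vg_x(v)\,\tau(yv)=0, \tag{12}
$$

since the bracket equals $\tau(xy\xi)$.

Because $|X\setminus U|\ge6d+2$, we can choose disjoint sets $A_1,A_2,B_1,B_2\subseteq X\setminus U$ with $|A_i|=d+1$ and $|B_i|=2d$. Regard (12), for $x\in A_1\cup A_2$ and $y\in B_1\cup B_2$, as a homogeneous linear system in the $p_y$ and $g_x$. We exhibit a signed $\tau$ for which its only solution is zero.

By Lemma 3(b), the numbers $\tau(y\xi)$ and $\tau(yv)$ in this system can be chosen freely. Assign a ranking $\xi_y$ of $U$ to each $y$ so that every ranking occurs in each $B_i$, and set $\tau(y\xi)=\mathbf 1\{\xi=\xi_y\}$. For each pair $(x,y)$, we take $v\mapsto\tau(yv)$ to be either zero or the indicator of one admissible $v$. Equation (12) becomes, respectively,

$$
p_y(\xi_y)=0\qquad\text{or}\qquad p_y(\xi_y)-p_y(v\setminus x)+g_x(v)=0 .
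$$

For $i=1,2$, make the following choices.

- For one element of $A_i$, choose zero for every $y\in B_i$. This gives $p_y(\xi_y)=0$.
- Index the other $d$ elements of $A_i$ by the rankings $\xi$ of $U$. For the element $x$ indexed by $\xi$, choose $v=x\xi$ for every $y\in B_i$. Then $p_y(\xi)=g_x(x\xi)$ is constant over $y\in B_i$. It vanishes when $\xi_y=\xi$, so it vanishes for all $y\in B_i$.
- For each $x\in A_i$, let $v$ run through all admissible rankings as $y$ runs through $B_{3-i}$. Since every $p_y$ is zero, this gives $g_x=0$.

The system therefore has full column rank generically. Any $y\notin U$ can be placed in $B_1$, and $U$ and $\eta$ were arbitrary. Hence $H=0$, so $\tau'_k=\tau_k$ and $R'=R$.

*Step 3: Earlier positions.* Fix $\ell\le k$. We have identified $r(L,\cdot,\ell)$ for $|L|=\ell-1$. Let $|L|\le\ell-2$, and suppose $r(\cdot,\cdot,\ell)$ is identified for all longer segments. Apply (10) to any list of length $\ell$ that begins with $La$. This identifies $\sum_\omega r(L,\omega,\ell)\tau(a\omega)$ for every $a\notin[L]$. The matrix $(\tau(a\omega))$ has at most $d$ rows $\omega$ and more than $d$ columns $a$. By Lemma 3(b), it generically has full row rank, which identifies $r(L,\cdot,\ell)$.

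**Part (ii).** Generically, $\tau$ has full support and all continuation probabilities are below one. Take a word $v$ of length $k$ and set $\tau'=\tau+t\nu_v$, with $\nu_v$ as in the proof of Lemma 3. For small $t\ne0$, this is a distribution with $\tau'_{k-1}=\tau_{k-1}$ and $\tau'_k\ne\tau_k$.

For $|L|\le k-2$, keep $r'=r$. The corresponding $D_\ell$ are unchanged. For $|L|\ge k-1$, the matrix $V=V_{[L],b}$ has at least $(k-2)!$ rows and at most $n-k+1\le(k-2)!$ columns, so it generically has full column rank. Its counterpart $V'$ then has a left inverse $W$ that stays bounded as $t\to0$. Define the row vector

$$
r'(L,b\,\cdot,\ell)=r(L,b\,\cdot,\ell)\big[I-(V'-V)W\big].
$$

Then $r'V'=rV$, so every $D_\ell$ is unchanged. By (10), so is $\pi$. Since $r'\to r$ as $t\to0$, the successive ratios of $r'$ lie in $(0,1)$ for small $t$ and define a sequential rule. ∎

### A.5 Proof of Proposition 2

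Let $(\alpha',\tau')$ be a neutral pair with the same last-position choice probabilities. Let $k\ge2$ and suppose inductively that $\tau'_{k-1}=\tau_{k-1}$.

Let $\mathcal A$ be the algebra of operators on functions of $k$-letter words spanned by the permutations of positions $2,\dots,k$. By neutrality, $\pi(a|La)=(R\tau_k)(aL)$ for an $R\in\mathcal A$ whose coefficients are the probabilities of reaching the last position. Each coefficient has its own free final factor, so $R$ is generically invertible.

Let $\partial$ send a function of $k$-letter words to the collection of its marginals obtained by deleting one letter. The map $G\mapsto\partial(G\tau_k)$ is injective on $\mathcal A$ when $\tau$ is a point mass, because deleting the best letter of a $k$-set returns the coefficients of $G$. It is therefore injective generically.

We have $R'\tau'_k=R\tau_k$. If $G\in\mathcal A$ and $GR'=0$, then $GR\tau_k=0$, so $GR=0$ and $G=0$. Right multiplication by $R'$ is thus injective on $\mathcal A$, and hence surjective. Choose $G$ with $GR'=I$. Then $\tau'_k=GR\tau_k$, and the induction hypothesis gives $\partial((GR-I)\tau_k)=0$. Hence $GR=I$ and $\tau'_k=\tau_k$. ∎

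### A.6 Proof of Theorem 3

Constants $c,C>0$ depend only on $n$. Write $\rho=\beta/\gamma-1\in[\varepsilon,1]$, so that each feedback factor equals $\gamma(1+\rho\mathbf 1\{a_j=b_j\})$.

**Lemma 4.** *If $|U|=m$, then $\|M_U^{-1}\|\le C\rho^{-\lfloor m/2\rfloor}$.*

*Proof.* For $1\le j\le m$, define an operator on functions of rankings of $U$ by

$$
(B_j\nu)(ua\eta)=\sum_{\omega:\ \omega\setminus a=\eta}\nu(u\omega),\qquad|a\eta|=j,
$$

where $\omega$ ranges over rankings of $[a\eta]$. These are unnormalized random-to-top shuffles of the last $j$ positions. Their spectra are known (Diaconis, Fill, and Pitman, 1992), and Grinberg and Lafrenière (2024) study them jointly. We derive the facts we need.

Removing the letters of the list one at a time from the end, as in Lemma 1, gives

$$
(M_U\nu)(a_1\cdots a_m)=\gamma^m\big[(B_1+\rho I)\cdots(B_m+\rho I)\nu\big](a_m\cdots a_1). \tag{13}
$$

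We have $B_1=I$. For $j\ge2$, let $J_j$ exchange the first two of the last $j$ positions. Separating the term $\omega=a\eta$ shows that

$$B_j=I+J_jB_{j-1}. \tag{14}$$

Moreover, $(B_{j-1}B_j\nu)(uba\eta)$ is the sum of $\nu(u\omega)$ over all ways $\omega$ of inserting $a$ and $b$ into $\eta$. This is symmetric in $a$ and $b$, so $B_{j-1}B_j=J_jB_{j-1}B_j=B_j(B_j-I)$. It follows that $p(B_{j-1})B_j=B_j\,p(B_j-I)$ for every polynomial $p$. By induction, $B_j(B_j-I)\cdots(B_j-jI)=0$.

Thus $B_j$ is diagonalizable with nonnegative integer eigenvalues, and

$$(B_j+\rho I)^{-1}=\rho^{-1}\Pi_j+O(1),$$

where $\Pi_j$ is the spectral projection onto $\ker B_j$. By (14), $\ker B_{j-1}$ lies in the eigenspace of $B_j$ for the eigenvalue one. Hence $\Pi_j\Pi_{j-1}=0$, and

$$(B_j+\rho I)^{-1}(B_{j-1}+\rho I)^{-1}=O(\rho^{-1}).$$

Invert (13) and group the factors in pairs $(m,m-1),(m-2,m-3),\dots$. If $m$ is odd, the remaining factor is $(1+\rho)^{-1}I$. ∎

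**Upper bound.** Let $\pi$ and $\pi'$ be the choice probabilities on lists formed from $S$ under two points $(\beta,\gamma,\tau)$ and $(\beta',\gamma',\tau')$ of $\Theta_\varepsilon$. We have

$$\beta=\pi(b|ab)+\pi(a|ba),\qquad \pi(a|ab)-\pi(a|abx)=\beta\gamma\,\tau(xab).$$

Summing the second identity over the six orderings of a triple gives $\beta\gamma$. Hence $|\beta-\beta'|+|\gamma-\gamma'|\le C\|\pi-\pi'\|$.

Choice probabilities are polynomial in the parameters. The rule generated by $(\beta,\gamma,\tau')$ is therefore within $C\|\pi-\pi'\|$ of $\pi$. For $U=S\setminus\{a,b\}$ and every ordering $w$ of $U$, equation (5) gives

$$\pi(b|wb)-\pi(b|wba)=\beta\sum_\omega M_U(w,\omega)\,\tau(ab\omega).$$

Apply this to both $(\beta,\gamma,\tau)$ and $(\beta,\gamma,\tau')$. Lemma 4 with $m=k-2$ yields

$$\|\tau_S-\tau'_S\|_1\le C\varepsilon^{1-\lfloor k/2\rfloor}\|\pi-\pi'\|. \tag{15}$$

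If $N$ is smaller than the number of lists, the claimed bound is trivial. Otherwise, even assignment gives empirical frequencies with $\mathbb E\|\widehat\pi-\pi\|\le CN^{-1/2}$. Choose a point of the compact set $\Theta_\varepsilon$ whose choice rule is closest to $\widehat\pi$. That rule is within $2\|\widehat\pi-\pi\|$ of $\pi$. The upper bound follows from (15) and the fact that the loss never exceeds two.

**Lower bound.** Fix $\gamma=1/2$ and $\beta=1/2+\varepsilon$, so that $\rho=2\varepsilon$. Choose $m=\lfloor k/2\rfloor$ disjoint pairs $\{x_i,y_i\}$ in $S$. Let $\nu$ be $\langle x_1y_1\rangle\cdots\langle x_my_m\rangle$ followed by a fixed ranking of the other alternatives. For $0<t\le1/(2\,n!)$, let $\tau^\pm$ be the uniform distribution plus or minus $t\nu$. Then $\|\tau^+_S-\tau^-_S\|_1=2^{m+1}t$.

For a given ranking, each choice probability is a polynomial in $\rho$. By (1) and (2), the coefficient of $\rho^i$ is a linear combination of products of at most $i+1$ indicators of the form $\mathbf 1\{b\text{ is best in }T\}$. On the support of $\nu$, each such indicator depends on the order of at most one pair. The measure $\nu$ annihilates any function that depends on fewer than $m$ pairs. All terms with $i<m-1$ therefore cancel, and

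$$|\pi^+(b|L)-\pi^-(b|L)|\le Ct\varepsilon^{m-1}\qquad\text{for every list }L\text{ and }b\in[L].$$

All these choice probabilities are at least $c$. The Kullback–Leibler divergence for one consumer is thus at most $Ct^2\varepsilon^{2m-2}$. By the chain rule, the divergence for the whole sample is at most $CNt^2\varepsilon^{2m-2}$ under any design.

Take $t=c\min\{1,N^{-1/2}\varepsilon^{1-m}\}$ with $c$ small. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then shows that every estimator has risk at least a constant multiple of $t$ under $\tau^+$ or $\tau^-$. ∎
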